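# A Basin-Selection Law for Adam under Gaussian Gradient Noise with β₂ Close to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Laws that predict the final training loss from the learning-rate schedule attribute part of that loss to the basin in which the optimizer ends. We determine this basin for the discrete Adam algorithm. We consider smooth losses on a torus of any dimension, with non-degenerate Gaussian gradient noise, in the limit $\eta\ll1-\beta_2\ll1$. We assume either diagonal covariance and $\beta_1\le\beta_2$, or arbitrary covariance and $\beta_1=\beta_2$.

Adam then satisfies a large deviation principle with an explicit rate function. This function is the same whether the momentum parameters are fixed or coupled to the learning rate. The condition $\beta_1\le\beta_2$ is sharp. For a Morse loss, the rate function defines an effective energy. If that energy has a unique minimizer, every power-law cooldown ends near it, and we identify the limiting exponent of the failure probability.

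The effective energy rewards steep walls. Even for constant isotropic noise, any local minimum can be made the selected one by a reparametrization that preserves all critical values, Hessians and barrier heights. The Gibbs law of the usual Adam SDE therefore predicts the wrong basin in general.

## 1. Introduction

The learning-rate (LR) schedule of a large model must be chosen before training, so it is valuable to predict its effect on the final loss. The Opt-Laws of Xie et al. (2024) do this with two kinds of features. One measures progress toward a stationary point. The other measures the ability to leave a basin and reach a better one.

The theory behind the second kind concerns a stochastic differential equation (SDE) for Adam (Kingma and Ba, 2015), in which $1-\beta_1$ and $1-\beta_2$ are proportional to the LR. Training uses fixed $\beta_1$ and $\beta_2$, and Xie et al. leave the connection between the two frameworks as an open problem. Their escape bounds also linearize the dynamics at one minimum, and so do not identify the final basin.

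Escape is a rare event, and this makes the problem difficult. Atypical gradients push Adam uphill, and the same gradients change its denominator. The likeliest escape could therefore exploit the lag between the two moving averages by making the gradients oscillate. We prove that, under the assumptions below, this lag gives no advantage. The escape cost then reduces to a finite-dimensional minimization.

All results assume a torus and non-degenerate Gaussian noise, with either diagonal covariance and $\beta_1\le\beta_2$, or $\beta_1=\beta_2$. The contributions are as follows.

- **One escape law for both frameworks.** When $\eta\ll1-\beta_2\ll1$, fixed and coupled Adam share an explicit rate function that does not depend on $\beta_1$ (Theorem 4). The statement fails for every fixed ratio $(1-\beta_2)/(1-\beta_1)>1$ (Proposition 2).
- **The final basin.** For Morse losses with a unique effective minimizer, we determine where a power-law cooldown ends. We give matching exponents for the probability of ending elsewhere, to any accuracy once $\beta_2$ is close enough to one or the coupling constant is large enough (Theorem 2).
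- **A preference for steep basins.** For constant noise in one dimension, narrowing a basin at fixed depth strictly increases its escape cost (Proposition 1). For constant isotropic noise in any dimension, steepening a wall can make Adam select any prescribed local minimum (Theorem 3).

**Roadmap.** Sec. 2 discusses earlier work. Sec. 3 presents the law for two basins in one dimension, and Sec. 4 gives the general law. Sec. 5 states the large deviation principle behind both. Proofs are in Appendix A.

## 2. Related Work

### 2.1 Schedule Laws

Xie et al. (2024) and Luo et al. (2025) fit training losses to functionals of the schedule. Ozgul et al. (2026) prove, under a spectral condition, that decay exponentially accelerates SGD on a class of block-separable losses. We study which minimum a decaying schedule selects when the optimizer is Adam.

### 2.2 Adam via Dynamical Systems

Barakat and Bianchi (2021) analyze an ODE limit with coupled parameters. Malladi et al. (2022) derive an SDE for noise-dominated gradients. Dereich and Jentzen (2024) identify the mean vector field for fixed parameters, and Zhang et al. (2026) study Adam near a manifold of minimizers. These works describe typical trajectories, whereas basin selection depends on exponentially unlikely ones.

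### 2.3 Escape Analysis and Annealing

Zhou et al. (2020) and Z. Xie et al. (2022) compare the escape times of Adam and SGD through Lévy and diffusion models. The closest rigorous work is that of Azizian et al. (2024), who determine the long-run distribution of discrete constant-step SGD by large deviations. General principles for stochastic approximation with Markov noise (Hult et al., 2025) express the rate through a variational problem for the fast process. Our main step is to solve the corresponding problem for Adam's two moving averages.

Before convexification, and at $\epsilon=0$, our one-coordinate cost is the rate of a self-normalized Gaussian sum (Shao, 1997). The passage from transition costs to an energy on trees is due to Freidlin and Wentzell (2012). The form of the annealing exponent is due to Catoni (1992) and Trouvé (1996), for finite Markov chains. We prove the version needed for Adam.

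## 3. The Selection Law

### 3.1 Adam and Cooldown Schedules

Let $f$ be a smooth function on $\mathbb T^N=\mathbb R^N/\mathbb Z^N$, and let $\Sigma(x)$ be smooth and positive definite. Write $P_x=\mathcal N(\nabla f(x),\Sigma(x))$ and fix $\epsilon>0$. With coordinatewise operations and $m_0=v_0=0$, Adam is

$$
\begin{aligned}
x_{k+1}&=x_k-\eta_ku_k,\qquad u_k=m_k/\sqrt{v_k+\epsilon},\\
m_{k+1}&=(1-a_k)m_k+a_kg_{k+1},\\
v_{k+1}&=(1-b_k)v_k+b_kg_{k+1}^2 .
\end{aligned}
$$

Given the past, $g_{k+1}$ has law $P_{x_{k+1}}$. We treat two choices of parameters.

- *Fixed:* $a_k=1-\beta_1$ and $b_k=1-\beta_2$, with $\beta_1,\beta_2\in[0,1)$.
- *Coupled:* $a_k=c_1\eta_k\le1$ and $b_k=c_2\eta_k\le1$.

In both cases $b_k=\theta a_k$ for a constant $\theta$. The inequality $\theta\le1$ means $\beta_1\le\beta_2$.

**Assumption 1 (Momentum and Noise).** Either (D) $\Sigma(x)$ is diagonal and $\theta\le1$, or (E) $\theta=1$.

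A *cooldown schedule* is $\eta_k=\varphi(k/T)$ for $0\le k<T$. Here $\varphi\ge0$ is bounded, is nonincreasing near $1$, and satisfies $\varphi(s)\sim c(1-s)^\omega$ as $s\uparrow1$ for some $c,\omega>0$. This includes linear, cosine and constant-plus-linear decay to zero, with any warmup.

**Definition (Selection).** Adam *selects $A$ with exponent $\alpha$* if, for every $\delta>0$ and every sufficiently small $r>0$, there is $\rho>0$ with the following property. Take fixed parameters with $1-\beta_2\le\rho$, or coupled parameters with $c_2\ge1/\rho$, satisfying Assumption 1. Then for every cooldown schedule, all sufficiently large $T$ and every $x_0$,

$$
T^{-\alpha-\delta}\le\mathbb P\big(\operatorname{dist}(x_T,A)>r\big)\le T^{-\alpha+\delta}.
$$

When $A$ is a critical point, this gives $|\mathbb Ef(x_T)-f(A)|\le C(r^2+T^{-\alpha+\delta})$.

### 3.2 The Law with Two Basins

Let $N=1$ and $\Sigma=\sigma^2$. For a slope $\mu>0$, define

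$$
\Psi(\mu)=\min_{g,s>0}\ \frac{\sqrt{g^2+s+\epsilon}}{2g}\left[\frac{(g+\mu)^2+s}{\sigma^2}-1-\log\frac{s}{\sigma^2}\right],\tag{1}
$$

and set $\Psi(0)=0$. This is the least relative entropy per unit distance climbed, when the gradients have mean $-g$ and variance $s$.

**Theorem 1 (Two Basins).** Let $f$ be a Morse function on the circle with exactly two local minima $A,B$. For each minimum $i$, let $E_i$ be the smaller of the integrals $\int\Psi(|f'|)\,dx$ over the two arcs from $i$ to its adjacent maxima. If $E_A>E_B$, then Adam selects $A$ with exponent $E_A/E_B-1$.

**Proposition 1 (Superlinear Cost).** The ratio $\Psi(\mu)/\mu$ is strictly increasing, and

$$
\lim_{\mu\downarrow0}\frac{\Psi(\mu)}{\mu}=\frac{2\sqrt{\sigma^2+\epsilon}}{\sigma^2},\qquad
\frac{\mu^2}{2\sigma^2}\le\Psi(\mu)\le\frac{2\mu\sqrt{\mu^2+\sigma^2+\epsilon}}{\sigma^2}.\tag{2}
$$

### 3.3 Qualitative Predictions

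**Comparison with the SDE.** For $\Sigma=\sigma^2I$, the second moment in the Adam SDE of Xie et al. (2024) relaxes to $\sigma^2$. At constant LR, what remains is an underdamped Langevin diffusion. With its noise matched to the algorithm, its stationary position density is proportional to

$$
\exp\!\big(-2\sqrt{\sigma^2+\epsilon}\,f(x)/(\eta\sigma^2)\big).\tag{3}
$$

The SDE thus replaces $\Psi$ by its tangent at zero. This is accurate when noise dominates the gradient, and it strictly underestimates the cost of every wall.

**Narrow basins are harder to leave.** Contract a wall horizontally by a factor $t>1$, keeping its height. Its cost becomes $\int\Psi(t|f'|)\,dx/t$. By Proposition 1, this increases strictly and without bound in $t$.

**Less noise can give a higher final loss.** By (2), $\sigma E_i$ tends to twice the depth of basin $i$ as $\sigma\to\infty$. For large $\sigma$, Adam therefore selects the deeper basin. Now suppose both walls of the shallower basin have $\int f'^2$ greater than the value of $4\int|f'|\sqrt{f'^2+\epsilon}$ on one wall of the deeper basin. Then (2) shows that the shallower basin is selected for small $\sigma$.

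## 4. Generalized Selection Law across Dimensions

For a non-degenerate Gaussian law $Q$ on $\mathbb R^N$, define the velocity

$$
U(Q)=-\frac{\mathbb E_Q[g]}{\sqrt{\mathbb E_Q[g^2]+\epsilon}} .
$$

The cost of moving with velocity $w$ at $x$ is

$$
L(x,w)=\inf\Big\{\sum_jt_j\,\mathrm{KL}(Q_j\|P_x):\ \sum_jt_jU(Q_j)=w\Big\}.\tag{4}
$$

The infimum is over finite families of Gaussians $Q_j$ and probability vectors $(t_j)$.

Suppose $f$ is Morse, with critical set $\mathcal C$. For $i,j\in\mathcal C$, define the following quantities.

- The *transition cost* $V(i,j)$ is the infimum of $\int L(\gamma,\dot\gamma)\,dt$ over paths from $i$ to $j$ of any duration.
- The *effective energy* $W(i)$ is the least total $V$-cost of a spanning tree on $\mathcal C$ directed toward $i$, minus the constant that makes $\min W=0$.
- Give the edge $\{i,j\}$ the weight $\min\{W(i)+V(i,j),\,W(j)+V(j,i)\}$. For $i\ne j$, let $\ell(i,j)$ be the minimum, over paths in $\mathcal C$ from $i$ to $j$, of the largest edge weight.

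**Theorem 2 (Final Basin).** Let $f$ be Morse with at least two local minima, and suppose $W$ vanishes at only one point $A$. Put $D(i)=\ell(i,A)-W(i)$ for $i\ne A$. Then $A$ is a local minimum, and Adam selects $A$ with exponent

$$
\alpha=\min_{i\ne A:\ D(i)>0}\frac{W(i)}{D(i)}\in(0,\infty).
$$

**Theorem 3 (Any Minimum Can Be Selected).** Let $\Sigma=\sigma^2I$. Let $f$ be Morse with at least two local minima, and let $B$ be any one of them. There is a diffeomorphism $\phi$ of the torus, equal to the identity near every critical point, such that Adam on $f\circ\phi$ selects $B$ with a positive exponent. The map $\phi$ can be supported in any neighborhood of $B$.

**Discussion.** Proposition 1 of Xie et al. (2024) derives from their fitted law that cosine and constant-plus-linear schedules have the same limiting loss. Theorem 2 gives a dynamical counterpart: all cooldown schedules select the same basin. Theorem 3 shows that this basin may contain the worst local minimum, even when training starts at the best one.

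The losses $f$ and $f\circ\phi$ have identical critical values, Hessians at critical points, and barrier heights. No rule based only on these data can predict Adam's final basin. In particular, (3) concentrates on the global minimizers of both losses.

## 5. Large-Deviation Analysis behind the Law

Let $t_k=\sum_{j<k}\eta_j$. Let $X$ be the piecewise linear path with $X(t_k)=x_k$, lifted to $\mathbb R^N$.

**Theorem 4 (Large Deviations of Adam).** Fix $\tau>0$ and a continuous profile $h:[0,\tau]\to(0,\infty)$. Consider a sequence of runs, each fixed or coupled, satisfying Assumption 1. Suppose that $x_0\to x$, and that for a sequence of scales $\eta$,

$$
\sup_{t_k\le\tau}|\eta_k/\eta-h(t_k)|\to0,\qquad b_0\to0,\qquad b_0/\eta\to\infty.\tag{5}
$$

Then $X$ satisfies the large deviation principle (LDP) in $C([0,\tau];\mathbb R^N)$ with speed $1/\eta$ and good rate function

$$
S_h(\gamma)=\int_0^\tau\frac{L(\gamma(t),\dot\gamma(t))}{h(t)}\,dt .
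$$

The rate is infinite unless $\gamma$ is absolutely continuous and starts at $x$.

The ratio $\theta$ may vary along the sequence. Thus (5) covers fixed parameters with $\eta\to0$ followed by $\beta_2\to1$. It also covers coupled parameters with $\eta\to0$ followed by $c_2\to\infty$. The two limits agree.

**Proposition 2 (Sharpness of $\beta_1\le\beta_2$).** Fix $\theta>1$, let $\eta_k=\eta$, and assume (5). There are $w>1$ and $C<\infty$ such that, eventually,

$$
\mathbb P\big(\|X(\tau)-X(0)\|_\infty\ge w\tau\big)\ge e^{-C/\eta}.
$$

Every path in this closed event has infinite rate $S_1$. The conclusion of Theorem 4 therefore fails for every $f$ and $\Sigma$.

## 6. Conclusion

Under Assumption 1 and in the regime $\eta\ll1-\beta_2\ll1$, fixed and coupled Adam obey the same explicit escape law. That law determines the final basin of a long cooldown and the exponent of the probability of missing it. It depends on the slopes along the whole wall of a basin. As a result, Adam can prefer a steep, suboptimal basin to the global minimum favored by its SDE.

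## Appendix A. Theory Supplement

Constants $c,C>0$ may change from line to line. We use standard facts about LDPs from Dembo and Zeitouni (1998).

### A.1 Properties of the Cost

Let $H(x,p)=\sup_Q\{p\cdot U(Q)-\mathrm{KL}(Q\|P_x)\}$, where $Q$ ranges over Gaussians. For diagonal $\Sigma$, $H$ is the sum of its one-coordinate versions. This holds because replacing $Q$ by the product of its marginals preserves $U(Q)$ and does not increase the entropy.

The function $L(x,\cdot)$ is convex and is finite exactly on $(-1,1)^N$. It tends to infinity at the boundary, since a coordinate of $U(Q)$ can approach $\pm1$ only if the mean of $Q$ diverges. Hence $L(x,\cdot)$ is closed and is the Legendre transform of $H(x,\cdot)$.

For every $\kappa>0$ and all sufficiently close $x,x'$,

$$
L(x',w)\le(1+\kappa)L(x,w)+\kappa.\tag{6}
$$

Indeed, $|\log(dP_x/dP_{x'})|\le C|x-x'|(1+|g|^2)$, and $\mathbb E_Q|g|^2\le C(1+\mathrm{KL}(Q\|P_x))$. So $L$ is jointly lower semicontinuous, and $S_h$ is lower semicontinuous with compact level sets.

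The map $U$ is bounded and is smooth in the mean and covariance. Consequently $|U(Q)-U(P_x)|^2\le C\,\mathrm{KL}(Q\|P_x)$, and convexity gives $L(x,w)\ge c|w-U(P_x)|^2$. We have $U(P_x)=-J^{-1}\nabla f$ for a diagonal matrix $J$ bounded above and below. Expanding $|J^{1/2}(w+J^{-1}\nabla f)|^2$ gives, for some $c'>0$,

$$
L(x,w)\ge c\big(|w|^2+|\nabla f(x)|^2\big)+c'\,\nabla f(x)\cdot w.\tag{7}
$$

The paths of zero cost are the solutions of $\dot x=U(P_x)$. Along them, $f$ decreases strictly away from critical points.

### A.2 An Inequality for the Two Moving Averages

Define $q_0=0$ and $q_{k+1}=(1-a_k)q_k+a_kg_{k+1}^2$. Jensen's inequality gives $m_k^2\le q_k$. If $\theta=1$, then $q=v$. If $\theta<1$, put $y=(v-\theta q)/(1-\theta)$.

**Lemma 1.** Let $\theta<1$. In each coordinate, $y_k\ge0$, and every nonincreasing function $\lambda$ satisfies

$$
b_k\lambda(v_k)(q_k-v_k)\le(1-\theta)\int_{y_k}^{y_{k+1}}\lambda(s)\,ds .
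$$

*Proof.* The recursions give

$$
y_{k+1}=y_k+b_k(q_k-y_k),\qquad v_k=y_k+\theta(q_k-y_k).
$$

Thus $y_k\ge0$. Since $b_k\le\theta$, the point $y_{k+1}$ lies between $y_k$ and $v_k$. In either order, the integral is at least $\lambda(v_k)(y_{k+1}-y_k)$. Finally, $(1-\theta)(y_{k+1}-y_k)=b_k(q_k-v_k)$. ∎

Taking $\lambda(v)=1/(v+\epsilon)$ gives the *speed limit*

$$
u_k^2\le1+\frac{Z_{k+1}-Z_k}{b_k},\qquad 0\le Z_k\le\log(1+v_k/\epsilon),\tag{8}
$$

where $Z=(1-\theta)\log(1+y/\epsilon)$. For $\theta=1$ it holds with $Z=0$. Related logarithmic bounds appear in Défossez et al. (2022).

### A.3 Monotone Multipliers

Fix $x$ and $p$, and write $H=H(x,p)$. Let

$$
\Lambda(z,\lambda)=\log\mathbb E_{P_x}\exp(z\cdot g-\lambda\cdot g^2).
$$

This function is convex, has an open domain, and vanishes at the origin.

**Lemma 2.** For each $\kappa>0$ there are Lipschitz functions $(z,\lambda)$ of $(m,v)$, with range in a compact subset of the domain of $\Lambda$, such that

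$$
-p\cdot\frac{m}{\sqrt{v+\epsilon}}\le H+\kappa+z\cdot m-\lambda\cdot v-\Lambda(z,\lambda).\tag{9}
$$

In case (E), this holds on $\{v\ge m^2\}$. In case (D), it holds for all $m$ and all $v\ge0$, and each coordinate of $(z,\lambda)$ depends only on the same coordinate of $v$. In that case, each coordinate of $\lambda$ is also nonincreasing and eventually negative.

*Proof. Case (D).* It suffices to treat one coordinate, with law $\mathcal N(\mu,\sigma^2)$. Set

$$
z(v)=-p/\sqrt{v+\epsilon},\qquad \xi(v)=z(v)+\mu/\sigma^2,\qquad \lambda=(r-\sigma^{-2})/2,\quad r>0 .
$$

The law tilted by $(z,\lambda)$ is $Q=\mathcal N(\xi/r,1/r)$. We need a nonincreasing $r(v)$ with $\Gamma(v,r(v))\le H$, where

$$
\Gamma(v,r):=\Lambda+\lambda v=\frac{\xi(v)^2}{2r}-\frac12\log(r\sigma^2)-\frac{\mu^2}{2\sigma^2}+\frac{(r-\sigma^{-2})v}{2}.
$$

For $v>0$, let $r_*(v)$ be the positive solution of $\xi^2/r^2+1/r=v$. At this value, $Q$ has second moment $v$. Therefore

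$$
\Gamma(v,r_*(v))=pU(Q)-\mathrm{KL}(Q\|P_x)\le H .
$$

The function $r_*$ is smooth, tends to $\infty$ at $0$, and tends to $0$ at $\infty$. It need not be monotone, so we replace it by $\bar r(v)=\max_{v'\ge v}r_*(v')$.

If $r\ge r_*(v)$, then $\xi^2\le r^2v-r$, and hence

$$
\Gamma(v,r)\le\Big(r-\frac1{2\sigma^2}\Big)v-\frac12-\frac12\log(r\sigma^2)-\frac{\mu^2}{2\sigma^2}.\tag{10}
$$

Equality holds when $r=r_*(v)$. Suppose $r=\bar r(v)>r_*(v)$. There are $v_1<v<v_2$ with $r_*(v_1)=r_*(v_2)=r$. The right side of (10) is affine in $v$ and is at most $H$ at $v_1$ and $v_2$. So $\Gamma(v,\bar r(v))\le H$.

Finally, clip $\bar r$ to an interval $[r_-,r_+]$, using $r_+$ at $v=0$.

- Where the lower clip acts, $v\ge1/r_-$. The bound (10) then tends uniformly to $-\infty$ as $r_-\downarrow0$.
- Where the upper clip acts, $v\le C/r_+$. Thus $\Gamma\le C-\frac12\log r_+$.

For small $r_-<\sigma^{-2}$ and large $r_+$, the clipped function has all the required properties.

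*Case (E).* Suppose $v>m^2$ in every coordinate. Then $(m,v)$ is interior to the convex support of $(g,g^2)$, so some tilted Gaussian $Q$ has these moments. Its parameters satisfy $z\cdot m-\lambda\cdot v-\Lambda=\mathrm{KL}(Q\|P_x)$, which gives (9) strictly.

If $v=m^2$ in some coordinate, tilting that coordinate makes the right side arbitrarily large. For large $|v|$, the choice $z=0$, $\lambda=-c\mathbf 1$ with small $c$ works, since the left side is at most $\|p\|_1$.

Thus finitely many constant choices work on an open cover of $\{v\ge m^2\}$. Combine them by a smooth partition of unity that is constant outside a compact set. This preserves (9), because its right side is concave in $(z,\lambda)$. ∎

### A.4 Independent Gradients

**Lemma 3.** Let the $g_k$ be independent with law $P_x$. Let $a,b$ be constant during each run and satisfy Assumption 1, and let $m_0=v_0=0$. If $b\to0$ and $bn\to\infty$, then $w_n=-\frac1n\sum_{k<n}u_k$ satisfies the LDP with speed $n$ and rate $L(x,\cdot)$.

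*Proof. Upper bound.* The event $G=\{\sum_{k\le n}|g_k|^2\le Mn\}$ fails with probability at most $e^{-(cM-C)n}$. Fix $p$ and $\kappa$, and let $(z_k,\lambda_k)$ be the multipliers of Lemma 2 at $(m_k,v_k)$.

In case (D), each coordinate of $\lambda$ has a primitive that is bounded above. Lemma 1 therefore gives

$$
\sum_k\lambda_k\cdot(q_k-v_k)\le C/b=o(n).
$$

In case (E), this sum is zero. Summing (9), we obtain

$$
np\cdot w_n\le n(H+\kappa)+o(n)+F,\qquad F=\sum_k\big[z_k\cdot m_k-\lambda_k\cdot q_k-\Lambda(z_k,\lambda_k)\big].
$$

On $G$, the sequence $v_k$ has total variation $O(bn)$. In case (E), so does $m_k$. Hence the multipliers have total variation $o(n)$.

Approximate them by points of a finite $\kappa'$-net of their range, switching points only when the error exceeds $2\kappa'$. There are $o(n)$ switches, so the approximation belongs to a deterministic family of $e^{o(n)}$ sequences. On $G$, the approximation changes $F$ by at most $C(1+M)\kappa'n$.

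For a deterministic sequence, let $(\tilde z_j,\tilde\lambda_j)=\sum_{j\le k<n}a(1-a)^{k-j}(z_k,\lambda_k)$. By independence, convexity and $\Lambda(0,0)=0$,

$$
\begin{aligned}
\log\mathbb E\,e^{\sum_k(z_k\cdot m_k-\lambda_k\cdot q_k)}
&=\sum_{j\ge1}\Lambda(\tilde z_j,\tilde\lambda_j)\\
&\le\sum_k\big(1-(1-a)^k\big)\Lambda(z_k,\lambda_k).
\end{aligned}
$$

Thus $\log\mathbb Ee^F\le C/a\le C/b=o(n)$ for each deterministic sequence. Sum over the family, then let $\kappa'\to0$ and $\kappa\to0$. This gives

$$
\limsup\tfrac1n\log\mathbb E[e^{np\cdot w_n};G]\le H(x,p).
$$

The variable $w_n$ is bounded on $G$. Chebyshev's inequality, a finite covering, and $M\to\infty$ give the upper bound with rate $H^*=L$.

*Lower bound.* Take $(t_j,Q_j)$ as in (4), and draw the gradients from $Q_j$ on consecutive segments of length $t_jn$. Outside a vanishing initial fraction of each segment, $v_k\to\mathbb E_{Q_j}[g^2]$ uniformly in $L^2$.

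The $m_k$ are bounded in $L^2$. Over any segment, $\sum(g_{k+1}-m_k)$ telescopes to $(m_{\rm end}-m_{\rm start})/a$, which is $o(n)$ in $L^2$. Therefore $w_n\to\sum t_jU(Q_j)$ in probability. The log-likelihood ratio divided by $n$ tends to $\sum t_j\mathrm{KL}(Q_j\|P_x)$. Changing measure gives the lower bound. ∎

### A.5 Proof of Theorem 4

Put $R=b_0/\eta$. For later use, we allow any *tame* initial memory. This means $m^2\le q$ and $\theta q\le v\le R^2$, with $q=v$ if $\theta=1$. Lemma 1 and (8) remain valid.

**Compactness.** Let $G_M=\{\eta\sum|g_k|^2\le M\}$, with the sum over the horizon $[0,\tau]$. Its complement has probability at most $e^{-(cM-C)/\eta}$. On $G_M$, we eventually have $v_k\le R^2+CMR\le2R^2$.

Multiply (8) by $b_k$ and sum. Since $(\log R)/R\to0$, Cauchy–Schwarz gives

$$
\sum_{s\le t_k<t}\eta_k|u_k|\le C(t-s)+o(1),\tag{11}
$$

with $C$ independent of $M$. So $X$ is superexponentially close to a fixed compact set of Lipschitz paths. It remains to prove matching bounds for small balls around a given path $\gamma$ starting at $x$.

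**Freezing the parameters.** Divide $[0,\tau]$ into intervals $I_j$ of length $\delta$. The $j$th contains $n_j\sim\eta^{-1}\int_{I_j}dt/h$ steps. On each interval, compute $m',v',u'$ from the same gradients, starting from zero memory and freezing $a_k,b_k$ at their first values. Let $\pi$ be the polygon from $x$ with slope $-n_j^{-1}\sum u_k'$ on $I_j$. We claim that on $G_M$,

$$
\|X-\pi\|_\infty\le e_M(\delta)+o(1),\qquad \lim_{\delta\to0}e_M(\delta)=0.\tag{12}
$$

Discard the first $\delta$-fraction of each interval. By (11), applied to both $u$ and $u'$, this costs $O(\delta)+o(1)$ in total. The memory inherited by an interval satisfies $v\le2R^2$ and $m^2\le2R^2/\theta$. During the discarded fraction, $v$ and $m$ are damped by $e^{-c\delta^2R}$ and $e^{-c\delta^2R/\theta}$ respectively. The inherited memory then contributes $o(1)$, uniformly in $\theta$.

Let $m'',v''$ start from zero memory but use the true rates. Let $\zeta(\delta)\to0$ bound the eventual relative variation of $\eta_k,a_k,b_k$ on an interval. Subtracting recursions gives

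$$
v''_{k+1}-v'_{k+1}=(1-b)(v''_k-v'_k)+(b_k-b)(g_{k+1}^2-v''_k).
$$

Hence $\sum|v''-v'|\le C\zeta\sum|g|^2$. Similarly, $\sum|m''-m'|\le C\zeta\sum|g|$. We also have

$$
|u-u'|\le C|m-m'|+C|m'|\,|v-v'|^{1/2},\qquad \sum|m'|^2\le\sum|g|^2 .
$$

Cauchy–Schwarz now gives $\eta\sum|u-u'|\le C_M\sqrt\zeta+C\delta+o(1)$. Replacing $\eta_k$ by $\delta/n_j$ and interpolating costs a further $C(\zeta+\delta)+o(1)$. This proves (12).

**Freezing the gradient law.** Under a new law $\mathbb P^\delta$, draw the gradients on $I_j$ independently from $P_{\gamma(j\delta)}$. The bound on the complement of $G_M$ and the pathwise estimate (12) still hold. The slopes $w_j$ of $\pi$ are now independent. By Lemma 3, they satisfy the LDP with speed $1/\eta$ and rate

$$
S^\delta(\pi)=\sum_jL(\gamma(j\delta),w_j)\int_{I_j}\frac{dt}{h}.
$$

Fix $\kappa\in(0,1)$. While $X$ stays within $r$ of $\gamma$, the one-step Rényi divergences of order $1/\kappa$ between the two laws tend to zero as $r,\delta\to0$. Apply Hölder's inequality to the likelihood ratio stopped on leaving this tube. For small $r,\delta$ and every event $F\subset\{\|X-\gamma\|_\infty\le r\}$,

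$$
\mathbb P(F)\le e^{\kappa/\eta}\,\mathbb P^\delta(F)^{1-\kappa},\qquad
\mathbb P^\delta(F)\le e^{\kappa/\eta}\,\mathbb P(F)^{1-\kappa}.\tag{13}
$$

**The local bounds.** Choose $\delta$ with $e_M(\delta)<r/3$. On $G_M$, the event $\|X-\gamma\|_\infty\le r$ implies $\|\pi-\gamma\|_\infty\le2r$. For such polygons, (6) gives $S_h(\pi)\le(1+\kappa)S^\delta(\pi)+C\kappa$. Use (13), and let $M\to\infty$, then $r\to0$, then $\kappa\to0$. Lower semicontinuity gives the local upper bound $-S_h(\gamma)$.

For the lower bound, suppose $S_h(\gamma)<\infty$, and let $\pi_\gamma$ be the polygon interpolating $\gamma$. Jensen's inequality and (6) give $\limsup_{\delta\to0}S^\delta(\pi_\gamma)\le S_h(\gamma)$. For small $\delta$,

$$
\mathbb P^\delta(\|X-\gamma\|_\infty<r)\ge\mathbb P^\delta(\|\pi-\pi_\gamma\|_\infty<r/3)-\mathbb P^\delta(G_M^c).
$$

Choose $M$ large in terms of $S_h(\gamma)$, then $\delta$ small, and apply (13). ∎

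**Uniform form.** The theorem holds along every sequence satisfying (5), with any tame initial memory. By a subsequence argument, any finite collection of its bounds holds to a prescribed accuracy once $b_0$, $\eta/b_0$ and the profile error are small. This is uniform over compact sets of starting points and profiles.

### A.6 Proof of Proposition 2

Let $\Gamma(s)=Ge^{-rs}$ on $[0,P)$, extended periodically. Draw independent gradients with identity covariance and mean $\Gamma(bk)e_1$. The relative entropy with respect to the true law is $O(1/\eta)$.

Since $a,b\to0$, the first coordinates of $m,v$ follow, with vanishing $L^2$ error, the equations

$$
\theta\dot m=\Gamma-m,\qquad \dot v=\Gamma^2+1-v,\qquad s=bk .
$$

For fixed $r,P$, the terms $1$ and $\epsilon$ become negligible as $G\to\infty$. In that limit, $m/\Gamma$ and $v/\Gamma^2$ start each period in $[0,1]$. For small $r$, they relax exponentially to $1/(1-\theta r)$ and $1/(1-2r)$. The speed is nonnegative and relaxes to

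$$
\frac{\sqrt{1-2r}}{1-\theta r}=1+(\theta-1)r+O(r^2)>1 .
$$

Choose $r$ small, then $P$ large, then $G$ large. The average speed exceeds some $w>1$ with probability tending to one under the new law. The entropy inequality gives probability at least $e^{-C/\eta}$ under the true law. ∎

### A.7 A Finite-State Estimate

Call an adapted process $Y$ on $\mathcal C$ *admissible* if, for $j\ne Y_n$,

$$
e^{-(V(Y_n,j)+\kappa)/\eta}\le\mathbb P(Y_{n+1}=j\mid\mathcal F_n)\le e^{-(V(Y_n,j)-\kappa)/\eta}.\tag{14}
$$

It need not be Markov. Write $\approx$ and $\lesssim$ for bounds up to a factor $e^{C\kappa/\eta}$ for small $\eta$, where $C$ depends only on $|\mathcal C|$.

We use the Markov chain tree theorem (Freidlin and Wentzell, 2012, Ch. 6). It states that the invariant mass of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the products of the transition rates.

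**Lemma 4.** Start an admissible process at $i$, and let $j\ne i$.

- (a) The mean number of visits to $j$ before returning to $i$ is $\approx e^{(W(i)-W(j))/\eta}$.
- (b) The mean number of visits to $i$ before hitting $j$ is $\approx e^{(\ell(i,j)-W(i))/\eta}$.
- (c) The probability of hitting $j$ before returning to $i$ is $\approx e^{-(\ell(i,j)-W(i))/\eta}$.

*Proof.* Stop the process at a positive time of finite mean $K$ at which it is back at $i$. Let $\nu(l)$ be the mean number of visits to $l$ before that time. Jumps into and out of each state balance. So $\nu$ is invariant for the averaged jump probabilities, which satisfy (14). The tree theorem gives $\nu(l)\approx Ke^{-W(l)/\eta}$. For a single excursion, $\nu(i)=1$, which proves (a).

For (b), stop at the first return to $i$ after hitting $j$. We must show that $K\approx e^{\ell(i,j)/\eta}$. The loop contains a jump $l\to l'$ with $W(l)+V(l,l')\ge\ell(i,j)$. Hence $1\lesssim Ke^{-\ell(i,j)/\eta}$.

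Conversely, $\nu(i)\lesssim e^{V(i,j)/\eta}$, so $K\lesssim e^{(W(i)+V(i,j))/\eta}$. Admissible passages can be concatenated, so this bounds the mean passage time in both directions, for every admissible process. Summing along a path that attains $\ell(i,j)$ proves (b).

For (c), concatenate independent copies of the first excursion from $i$. The result is admissible, and the count in (b) is geometric with the desired probability as its parameter. ∎

### A.8 Proof of Theorem 2

**Step 1: the graph.** By (7), $V(i,j)>0$ when $i$ is a local minimum and $j\ne i$. From a critical point $j$ that is not a local minimum, an arbitrarily cheap segment reaches a point of lower loss. The zero-cost flow then approaches a lower critical point. Repeating this gives $V(j,i)=0$ for some local minimum $i$.

Flux balance at $i$, for the chain with rates $e^{-V/\eta}$, gives

$$
\min_{l\ne i}\{W(l)+V(l,i)\}=W(i)+\min_{l\ne i}V(i,l).
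$$

For the pair just constructed, it follows that

$$
W(i)<W(j),\qquad \ell(j,i)\le W(j).\tag{15}
$$

So $A$ is a local minimum. The balance identity also gives $D(i)>0$ for every other local minimum. Hence $0<\alpha<\infty$.

Let $B$ attain $\alpha$, and put $d=D(B)$ and $\chi_+=2\max D$. Call an event *negligible* if its probability is $O(T^{-\alpha-1})$. It suffices to prove the theorem with $C\delta$ in place of $\delta$, for small $\delta$. The constant $\rho$ is chosen last.

**Step 2: windows and memory.** Put $\tau_0=r/(8\sqrt N)$. Cut the run where the remaining time $\tau_k=\sum_{j\ge k}\eta_j$ crosses $\tau_0,\tau_0+1,\dots$. This produces unit *windows* and a final piece.

Consider the steps with $\eta_k\le2\chi_+/\log T$. Before the final piece, $\eta_k\sim c(\tau_k/T)^{\omega/(\omega+1)}$ uniformly on these steps. So the window profiles, normalized by their initial values, approach a compact family of positive profiles bounded by one. This family can be chosen independently of $\varphi$. For large $T$, we have $b_k\le\rho$, and $R=b_k/\eta_k$ is nondecreasing and at least $1/\rho$.

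The gradients drawn after step $k$ contribute to any later $v$ with weights at most $b_k$ and total weight at most one. By a Chernoff bound, this contribution exceeds $R^2/4$ with probability at most $e^{-cR/\eta_k}$. Older contributions are at least halved in each window. Initially $v\le T$, outside a negligible event.

It follows that, outside a negligible event, the memory is tame at every cut with $\eta_k\le\chi_+/\log T$, and $v\le2R^2$ throughout the final piece. Reset the memory to zero at any such cut where it is not tame. This changes the run only on a negligible event, and the uniform form of Theorem 4 now applies conditionally at every such cut.

**Step 3: the end of the cooldown.** Choose a small open sublevel neighborhood $O_i$ of each local minimum $i$. Consider unit-time paths from $\overline{O_i}$ that end outside $O_i$ or reach distance $r/2$ from $i$. They form a closed set containing no zero-cost path, so their cost is at least some $c_0>0$.

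A window follows such a path with probability at most $e^{-c_0/(2\eta_k)}$. Choose $0<\chi_-<d/2$ with $c_0/(2\chi_-)\ge\alpha+2$. Once $\eta_k\le\chi_-/\log T$, a run that is in $O_i$ at one cut is in $O_i$ at all later cuts, except with negligible probability.

On the final piece, $\eta_k/b_k$ is nonincreasing. Summation by parts in (8) gives, in each coordinate,

$$
\sum\eta_ku_k^2\le\tau_0+R^{-1}\log(1+2R^2/\epsilon)\le2\tau_0 .
$$

The remaining displacement is at most $r/4$. Such a run therefore ends within $r$ of $i$.

**Step 4: the embedded process.** Fix $\kappa$ much smaller than $\delta\chi_-$ and than every nonzero difference between values of $W$. Take small disjoint balls around the critical points, contained in $O_i$ at the minima. Choose them so that travel to or from a center costs at most $\kappa/8$.

Waiting at a critical point is free. Hence there is an integer $n_0$ such that any point of ball $i$ can be joined to $j$ in time $n_0$ at cost at most $V(i,j)+\kappa/2$. Observe the run at the cuts. After recording a visit to a ball, wait $n_0$ windows, and then record the first ball occupied from that cut onward. Let $Y_n$ be the recorded labels.

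By (7), avoiding all balls at $n$ consecutive cuts costs at least $cn-C$. So for any fixed $M$, the gap between records exceeds a suitable constant with probability at most $e^{-M/\eta}$. Take $M>\max V+(\alpha+2)\chi_+$.

A path from ball $i$ to ball $j$ costs at least $V(i,j)-\kappa/4$. The upper and lower bounds of Theorem 4 now give (14). Outside a negligible event, all gaps are bounded while $\eta_k\log T\in[\chi_-/2,\chi_+]$.

Divide this range into finitely many cells of ratio at most $1+\kappa$, and call the corresponding parts of the run *stages*. Each stage contains $T^{1-o(1)}$ records. On two consecutive stages, $Y$ is admissible with a single value $\eta=\chi/\log T$, after enlarging $\kappa$ by a constant factor. To apply Lemma 4, continue $Y$ beyond these two stages by an admissible Markov chain.

**Step 5: the upper bound.** At level $\chi$, call $j\ne A$ *deep* if $D(j)\ge(1-\delta)\chi$. By Lemma 4(b), from any history, the mean number of visits to non-deep states before hitting $A$ is at most $T^{1-\delta/2}$. By repeated use of Markov's inequality, this number exceeds $T^{1-\delta/4}$ with probability smaller than every power of $1/T$.

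The first stage has no deep states, so $A$ is recorded there outside a negligible event. Suppose $A$ is recorded in one stage but not in the next. Outside a negligible event, one of at most $T$ excursions from $A$ must then hit a deep state $j$. Such a state satisfies

$$
\ell(A,j)=W(j)+D(j)\ge(1+\alpha)(1-\delta)\chi .
$$

By Lemma 4(c), this has probability at most $T^{-\alpha+C\delta}$. There are finitely many stages, so $A$ is recorded in the last stage except with probability $T^{-\alpha+C\delta}$. Step 3 completes the upper bound.

**Step 6: the lower bound.** Define

$$
\mathcal D=\{i\ne A:\ \ell(i,j)\ge W(i)+d\text{ whenever }W(j)<W(i)\}.
$$

By (15), $\mathcal D$ consists of local minima. It contains $B$. Otherwise some $j$ would satisfy $W(j)<W(B)$ and $\ell(B,j)<\ell(B,A)$. Then $j\ne A$ and $\ell(j,A)=\ell(B,A)$, so $W(j)/D(j)<\alpha$, a contradiction.

By induction on $W$, every $i\notin\mathcal D\cup\{A\}$ has some $j\in\mathcal D\cup\{A\}$ with $\ell(i,j)<W(i)+d$. For small $\delta$, this remains true with $(1-3\delta)d$ in place of $d$.

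Take two consecutive stages at level $\chi=(1-\delta)d$. By Lemma 4(b), the mean time to reach $\mathcal D\cup\{A\}$ is at most $T^{1-\delta}$ from any history. This time exceeds $T^{1-\delta/2}$ with superpolynomially small probability.

By Step 5, $A$ is recorded in the first of the two stages with probability $1-o(1)$. From its first record there, consider the next $n=\lfloor T^{1-\delta}\rfloor$ excursions. Each has mean length at most two by Lemma 4(a). So all of them start within $T^{1-\delta/2}$ records, with probability $1-o(1)$.

Let $p_*$ be the probability that one of these excursions starts within that time and hits $\mathcal D$. Decompose according to the first such excursion. Lemma 4(c) gives

$$
p_*\ge n\,(1-o(1)-p_*)\,T^{-((1+\alpha)d+C\kappa)/\chi}.
$$

Hence $p_*\ge T^{-\alpha-C\delta}$. Outside a negligible event, the hit occurs within the two stages.

It remains to show that the run stays trapped. Suppose that from then on $\mathcal D$ is recorded in some stage but not in the next, and let $i\in\mathcal D$ be the last such record. Any $j\notin\mathcal D$ with $\ell(i,j)<W(i)+d$ satisfies $W(j)>W(i)$. Indeed, a smaller value contradicts $i\in\mathcal D$, and equality would put $j$ in $\mathcal D$. So the excursion from $i$ does one of two things:

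- It hits a state with $\ell(i,j)\ge W(i)+d$.
- It makes $T^{1-o(1)}$ visits to states with $W(j)>W(i)$.

All remaining levels satisfy $\chi\le(1-\delta/2)d$. By Lemma 4(c), Lemma 4(a) and Markov's inequality, each alternative has probability at most $T^{-1-c}$ per excursion. A union bound shows that, conditionally on the hit, $\mathcal D$ is recorded in the last stage with probability $1-o(1)$. By Step 3, the run ends within $r$ of a local minimum other than $A$. ∎

### A.9 Proof of Theorem 1

Formula (1) minimizes $\mathrm{KL}(Q\|P_x)/|U(Q)|$ over Gaussians whose velocity points uphill. By convexity,

$$
L(x,w)\ge\Psi(|f'(x)|)\,\big(w\operatorname{sign}f'(x)\big)_+ .
$$

Climbing a wall therefore costs at least $\int\Psi(|f'|)\,dx$. Conversely, use the minimizing velocity on each cell of a fine partition of the wall, and cross short end segments at speed $1/2$. By (6), the cost approaches this integral. Descending costs zero.

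So $V(A,B)=E_A$ and $V(B,A)=E_B$, and every edge leaving a minimum $i$ costs at least $E_i$. Both maxima reach both minima at zero cost. The tree formula gives $W(A)=0$, $W(B)=E_A-E_B$, and $W\ge E_A$ at the maxima. Moreover $\ell(A,B)=E_A$, so $D(B)=E_B$, while $D\le0$ at the maxima. Theorem 2 applies. ∎

### A.10 Proof of Proposition 1

The lower bound in (2) follows from $\sqrt{g^2+s+\epsilon}\ge g$. The upper bound follows by taking $g=\mu$ and $s=\sigma^2$. The objective diverges at the boundary of its domain, locally uniformly in $\mu>0$. So the minimum is attained and $\Psi$ is continuous.

As $\mu\downarrow0$, we have $\Psi(\mu)\to0$, which forces the minimizing $s$ to tend to $\sigma^2$. The inequality $(g+\mu)^2\ge4g\mu$ and the upper bound then give the stated limit.

For monotonicity, rescale so that $\sigma=1$. Let $(g,s)$ be a minimizer at $\mu$, and put $K=s-1-\log s$ and $t=1/s-1$. Stationarity in $s$ gives $(g+\mu)^2+K=2t(g^2+s+\epsilon)$, so $t>0$. Stationarity in $g$ then gives

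$$
g(g+\mu)=t(s+\epsilon),\qquad \mu^2=g^2+2tg^2-K .
$$

We claim that $tg^2>K$. Suppose not, and let $z=\sqrt{1+t}>1$. The second identity gives $\mu\le zg$. The first then gives $g^2(1+z)\ge t/z^2$. Therefore

$$
tg^2-K\ge\frac{t^2}{z^2(1+z)}-\Big(\frac1{z^2}-1+2\log z\Big)=z-\frac1z-2\log z>0,
$$

a contradiction.

Thus $\mu^2>g^2+K$. The function $\mu'\mapsto((g+\mu')^2+K)/\mu'$ therefore has positive derivative at $\mu$. Using the same $(g,s)$ at $\mu'$ shows that $\Psi(\mu')/\mu'<\Psi(\mu)/\mu$ for $\mu'$ slightly below $\mu$. On every compact interval, this continuous ratio attains its minimum only at the left endpoint. Hence it is strictly increasing. ∎

### A.11 Proof of Theorem 3

Let $H_1(\mu,p)$ be the one-coordinate version of $H$ for the law $\mathcal N(\mu,\sigma^2)$. Fix $M>0$. We first show that

$$
H_1(\mu,M\mu)\to-\infty\qquad\text{as }|\mu|\to\infty.\tag{16}
$$

A Gaussian $Q$ with relative entropy above $2M|\mu|$ contributes at most $-M|\mu|$ to the supremum. Any other $Q$ has mean $\mu+O(|\mu|^{1/2})$ and variance $O(|\mu|)$. Its velocity is then $-\operatorname{sign}\mu+o(1)$, so it contributes at most $-M|\mu|/2$. This proves (16).

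Since also $H_1(\mu,M\mu)\le M|\mu|$, this function is bounded above. Summing over coordinates shows that $H(x,M\nabla f(x))\le0$ whenever $|\nabla f(x)|$ exceeds a threshold depending only on $M,N,\sigma,\epsilon$. At such points,

$$
L(x,w)\ge M\,\nabla f(x)\cdot w.\tag{17}
$$

Choose a small Morse chart in which $f=f(B)+|y|^2$ for $|y|\le5r$. For $n\ge1$, let $\phi_n$ be a radial diffeomorphism equal to the identity for $|y|\le r$ and $|y|\ge4r$. Choose it to map the radii $[2r,2r+r/n]$ affinely onto $[2r,3r]$.

Across this thin shell, $f_n=f\circ\phi_n$ rises by $5r^2$, and $|\nabla f_n|\ge cn$. For large $n$, applying (17) to $f_n$ gives $V(B,j)\ge5Mr^2$ for every $j\ne B$.

On the other hand, $V(j,B)$ is bounded independently of $n$ and $M$. Follow a fixed path until it first reaches $|y|=4r$, and then follow the zero-cost flow toward $B$.

The star directed toward $B$ thus has bounded cost. Every tree with another root contains an edge leaving $B$. For large $M$ and $n$, the point $B$ is the unique zero of $W$, and Theorem 2 applies. ∎

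## Appendix B. Limitations and Scope of Validity

The results concern Gaussian noise on a torus, with fixed $\epsilon>0$ and without weight decay or bias correction. Correlated noise is covered only when $\beta_1=\beta_2$.

The threshold $\rho$ depends on the loss, the noise and the required accuracy, and we do not estimate it. In particular, we do not give the exact exponent at a prescribed value such as $\beta_2=0.95$.

The limit $T\to\infty$ is taken in fixed dimension. The results identify the basin favored by long training, but do not say whether a particular language-model run is long enough to reach it.
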